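\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{setspace}
\usepackage{algorithm}

\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{Primal-Dual Gradient Dynamics for Smooth Strongly Convex Problems: A Short Convergence Proof via a Linear Error Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Shu, Zhang, Li and Papachristodoulou for discrete-time primal-dual gradient dynamics. The objective is strongly convex with Lipschitz gradient, and the constraints are linear equalities of full row rank. Under explicit step size bounds, the theorem bounds the one-step change of a potential function by an explicit factor, and gives exponential convergence when this factor is below one. First, we write three gradient differences as symmetric matrices acting on displacements. Second, we substitute them into the dynamics, which gives an exact linear recursion for the errors. Finally, we take norms. The potential function, the step size range and the constants are those of the original theorem, and the objective need not be twice differentiable. No dual objective, auxiliary iteration, co-coercivity inequality or duality theorem between smoothness and strong convexity is used. A scalar integral control loop attains the constants.
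\end{abstract}

\begin{spacing}{1.0}
\section{Introduction}

\IEEEPARstart{M}{any} feedback systems can be read as optimization algorithms. Shu, Zhang, Li and Papachristodoulou~\cite{shu} use this observation to redesign controllers: they identify the problem that a given system solves, and then modify the system so that it solves the problem faster. For systems that act as a primal-dual gradient (PDG) algorithm, their redesign is guided by an explicit convergence estimate~\cite[Theorem~8]{shu}, which is the main result proved in that paper. It concerns a smooth, strongly convex objective under linear equality constraints of full row rank, and it shows how the guaranteed rate depends on the step sizes and on the conditioning of the problem.

Existing analyses of PDG dynamics largely take one of two routes. The first compares the algorithm with gradient descent on a reduced problem. Du and Hu~\cite{du} do this with an auxiliary ``ghost'' iteration, and the proof in~\cite{shu} follows their method. One transfers smoothness and strong convexity to the conjugate function and then to the dual objective, applies the contraction theorem for gradient descent to two auxiliary problems, and estimates the deviation of the true iterates. The recent timescale separation results of~\cite{carnevale} treat such interconnections abstractly, with the convergence properties of the two auxiliary systems as hypotheses.

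The second route uses a quadratic Lyapunov function. Qu and Li~\cite{qu} treat the continuous-time dynamics and their Euler discretization, and Dirren \emph{et al.}~\cite{dirren} prove contractivity in a weighted norm. For the PDG algorithm, both require sufficiently small steps. Alghunaim and Sayed~\cite[Corollary~1]{alghunaim} give a concise proof that also allows rank-deficient constraints. In the notation below, they require $\varepsilon_1<1/(L-\varepsilon_2\smin^2)$ and $\varepsilon_2\le\mu/(2\smax^2)$. When $L\ge2\mu$, this excludes the primal step $\varepsilon_1=2/(L+\mu)$ recommended in~\cite{shu}. These results bound different quantities and do not give the estimate of~\cite{shu}.

Here we obtain that estimate by treating the dynamics as a linear system. Du and Hu~\cite[Section~1.3]{du} note that linear system arguments are hard to extend beyond quadratic objectives. For the present estimate, however, it is enough to have a linear representation of one step at a time, and the Hessian may be replaced by a different matrix at each place where it occurs.

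The ingredients have a history. The potential function and its two error terms come from~\cite{du,shu}. Writing a gradient difference with an averaged Hessian is classical, and Qu and Li~\cite[Lemma~1]{qu} use it for PDG dynamics. Larsson and Michelusi~\cite{larsson} extend it to once differentiable functions under the name \emph{mean Hessian theorem}, and use it to simplify the analysis of gradient descent and its decentralized versions. The Schur complement that appears below is standard in the study of Uzawa iterations for linear saddle-point problems~\cite{elman,bramble}.

This paper makes two contributions.
\begin{itemize}
\item Theorem~8 of~\cite{shu} is proved, under its own assumptions and with its own constants, by taking norms in an exact error recursion. The only lemma is the mean Hessian identity, which we prove from the definitions. For linear systems, even this lemma is unnecessary.
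\item A scalar example shows that both constants in the one-step estimate can be attained.
\end{itemize}

Section~\ref{se:prelim} describes the systems and the quantities to be estimated. Section~\ref{se:proof} states and proves the theorem. Section~\ref{se:example} works out the example, and Section~\ref{se:conclusion} closes the paper. The Appendix verifies two standard facts needed to formulate the theorem.

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $I$ for an identity matrix. For symmetric matrices, $M_1\preceq M_2$ means that $M_2-M_1$ has no negative eigenvalue. The largest and smallest singular values of the constraint matrix $B$ are $\smax$ and $\smin$.

\section{Preliminaries}\label{se:prelim}
This section recalls the setting of~\cite{shu} and introduces a small example.

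\subsection{Target Systems}

\begin{defi}\label{def:class}
\textbf{Function class $\mathcal{S}_{\mu,L}$}: For $0<\mu\le L$, this class consists of the differentiable functions $f:\R^n\to\R$ such that, for all $x,y\in\R^n$,
\begin{align*}
\|\nabla f(x)-\nabla f(y)\|&\le L\|x-y\|,\\
f(y)&\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac{\mu}{2}\|y-x\|^2 .
\end{align*}
\end{defi}

Adding the second inequality to its copy with $x$ and $y$ exchanged, and using the first with the Cauchy--Schwarz inequality, gives
\begin{align}\label{eq:mono}
\mu\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2 .
\end{align}

Consider minimizing $f(x)$ subject to $Bx=b$, where $B\in\R^{m\times n}$ and $b\in\R^m$. The Lagrangian is $\mathcal{L}(x,\lambda)=f(x)+\lambda^T(Bx-b)$, and Algorithm~\ref{alg:PDG} gives the associated PDG dynamics.

\begin{algorithm}
\caption{Primal-dual gradient dynamics}\label{alg:PDG}
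\textbf{Setting:} Step sizes $\varepsilon_1,\varepsilon_2>0$ and any initial state $(x_0,\lambda_0)\in\R^n\times\R^m$.
\begin{subequations}\label{eq:PDG}
\begin{align}
x_{k+1}&=x_k-\varepsilon_1\big(\nabla f(x_k)+B^T\lambda_k\big)\\
\lambda_{k+1}&=\lambda_k+\varepsilon_2(Bx_k-b)
\end{align}
\end{subequations}
\end{algorithm}

\begin{ass}\label{ass:main}
The objective $f$ belongs to $\mathcal{S}_{\mu,L}$, and $B$ has rank $m$.
\end{ass}

Theorem~8 of~\cite{shu} is phrased for linear systems in what is there called Class-$\mathcal{S}$, after they have been reverse-engineered into the form~\eqref{eq:PDG}. For those systems $f$ is quadratic. The proof in~\cite{shu} applies to every $f\in\mathcal{S}_{\mu,L}$, and we keep that generality.

\subsection{Motivating Example}
Take $n=m=1$, $f(x)=\mu x^2/2$, $L=\mu$, $B=\sigma>0$ and $b=0$. Then~\eqref{eq:PDG} is a first-order plant under integral control:
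\begin{align}\label{eq:example}
x_{k+1}=(1-\mu\varepsilon_1)x_k-\varepsilon_1\sigma\lambda_k,\qquad
\lambda_{k+1}=\lambda_k+\varepsilon_2\sigma x_k .
\end{align}
If the integrator were frozen at $\lambda_k$, the plant would have the equilibrium $-\sigma\lambda_k/\mu$. It is therefore natural to measure the plant error from this moving equilibrium, and the integrator error from its final value.

\subsection{Problem Setup}
Under Assumption~\ref{ass:main}, $\mathcal{L}$ has exactly one saddle point $(x^*,\lambda^*)$, characterized by
\begin{align}\label{eq:KKT}
\nabla f(x^*)=-B^T\lambda^*,\qquad Bx^*=b .
\end{align}
The moving equilibrium is the unique point $y_k$ with
\begin{align}\label{eq:y}
\nabla f(y_k)=-B^T\lambda_k .
\end{align}
In~\cite{shu} this point is written as $\nabla f^\star(-B^T\lambda_k)$, where $f^\star$ is the conjugate of $f$. These standard facts are checked in the Appendix, and $f^\star$ plays no further role. Define
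\begin{align*}
u_k=x_k-y_k,\qquad v_k=\lambda_k-\lambda^*,\qquad a_k=\|u_k\|,\qquad b_k=\|v_k\| .
\end{align*}
The task is to bound the one-step change of the potential $V_k=\gamma a_k+b_k$, where $\gamma>0$.

\section{Convergence Analysis}\label{se:proof}
We first express gradient differences by matrices, and then prove the theorem.

\subsection{Linear Representation of Gradient Differences}
Let $\mathcal{H}$ be the compact convex set of symmetric $n\times n$ matrices $H$ with $\mu I\preceq H\preceq LI$. The next lemma is the mean Hessian theorem of~\cite{larsson}. The proof there uses the co-coercivity inequality~\cite[Theorem~2.1.12]{nesterov} when $f$ is only once differentiable. A standard smoothing argument avoids it.

\begin{lem}\label{lem:mean}
If $f\in\mathcal{S}_{\mu,L}$ and $x,y\in\R^n$, then $\nabla f(x)-\nabla f(y)=H(x-y)$ for some $H\in\mathcal{H}$.
\end{lem}

\begin{proof}
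For a $C^2$ function satisfying~\eqref{eq:mono}, every Hessian lies in $\mathcal{H}$, and we take $H=\int_0^1\nabla^2f\big(y+t(x-y)\big)\,dt$. In general, let $f_\delta$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\delta$ about the origin. Then $f_\delta$ is smooth, and $\nabla f_\delta$ is an average of translates of $\nabla f$. Hence $f_\delta$ satisfies~\eqref{eq:mono}, and $\|\nabla f_\delta-\nabla f\|\le L\delta$ everywhere. So $\nabla f_\delta(x)-\nabla f_\delta(y)$ lies in the compact set $\{H(x-y):H\in\mathcal{H}\}$, and so does its limit as $\delta\to0$.
\end{proof}

\subsection{Convergence Rate of the Primal-Dual Dynamics}

\begin{theo}[{\cite[Theorem~8]{shu}}]\label{theo:main}
Let Assumption~\ref{ass:main} hold, let $\gamma>0$, and suppose that
\begin{align}\label{eq:steps}
0<\varepsilon_1\le\frac{2}{L+\mu},\qquad 0<\varepsilon_2\le\frac{2}{\smin^2/L+\smax^2/\mu}.
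\end{align}
Set $c=\max\{c_1,c_2\}$, where
\begin{align*}
c_1=1-\mu\varepsilon_1+\frac{\varepsilon_2\smax^2}{\mu}+\frac{\varepsilon_2\smax}{\gamma},\qquad
c_2=1-\frac{\varepsilon_2\smin^2}{L}+\frac{\varepsilon_2\gamma\smax^3}{\mu^2}.
\end{align*}
Then every trajectory of~\eqref{eq:PDG} satisfies, for all $k\ge0$,
\begin{align}\label{eq:main}
V_{k+1}\le cV_k .
\end{align}
If $c<1$, the trajectory converges exponentially to the unique saddle point, with
\begin{align}\label{eq:errors}
\|\lambda_k-\lambda^*\|\le c^kV_0,\qquad
\|x_k-x^*\|\le\max\Big\{\frac1\gamma,\frac{\smax}{\mu}\Big\}c^kV_0 .
\end{align}
\end{theo}

\begin{proof}
Fix $k$ and apply Lemma~\ref{lem:mean} to the pairs $(x_k,y_k)$, $(y_k,x^*)$ and $(y_{k+1},y_k)$. By~\eqref{eq:KKT} and~\eqref{eq:y}, there are $H_1,H_2,H_3\in\mathcal{H}$ with
\begin{subequations}\label{eq:three}
\begin{align}
\nabla f(x_k)+B^T\lambda_k&=H_1u_k,\\
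y_k-x^*&=-H_2^{-1}B^Tv_k,\label{eq:second}\\
y_{k+1}-y_k&=-H_3^{-1}B^T(\lambda_{k+1}-\lambda_k).
\end{align}
\end{subequations}
Put $S=BH_2^{-1}B^T$, so that $Bx_k-b=Bu_k+B(y_k-x^*)=Bu_k-Sv_k$. Substitution into~\eqref{eq:PDG} gives the exact recursion
\begin{subequations}\label{eq:linear}
\begin{align}
u_{k+1}&=(I-\varepsilon_1H_1)u_k+\varepsilon_2H_3^{-1}B^T(Bu_k-Sv_k),\\
v_{k+1}&=(I-\varepsilon_2S)v_k+\varepsilon_2Bu_k .
\end{align}
\end{subequations}

If a symmetric matrix $M$ has its eigenvalues in $[p,q]\subset(0,\infty)$ and $0<\varepsilon\le2/(p+q)$, then $\|I-\varepsilon M\|\le1-\varepsilon p$, because $1-\varepsilon q\ge-(1-\varepsilon p)$. By~\eqref{eq:steps}, this applies to $H_1$ with the interval $[\mu,L]$. It also applies to $S$ with the interval $[\smin^2/L,\smax^2/\mu]$, since $BB^T/L\preceq S\preceq BB^T/\mu$. Taking norms in~\eqref{eq:linear} and using $\|H_3^{-1}B^T\|\le\smax/\mu$, we get
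\begin{subequations}\label{eq:scalar}
\begin{align}
a_{k+1}&\le\Big(1-\mu\varepsilon_1+\frac{\varepsilon_2\smax^2}{\mu}\Big)a_k+\frac{\varepsilon_2\smax^3}{\mu^2}\,b_k,\\
b_{k+1}&\le\varepsilon_2\smax\,a_k+\Big(1-\frac{\varepsilon_2\smin^2}{L}\Big)b_k .
\end{align}
\end{subequations}
Thus $V_{k+1}\le c_1\gamma a_k+c_2b_k\le cV_k$. Finally, $b_k\le V_k\le c^kV_0$, and~\eqref{eq:second} gives $\|x_k-x^*\|\le a_k+(\smax/\mu)b_k$. This proves~\eqref{eq:errors}.
\end{proof}

\begin{rem}
For the linear systems of~\cite{shu}, the identities~\eqref{eq:three} hold with $H_1=H_2=H_3=\nabla^2f$. Lemma~\ref{lem:mean} is then not needed, and~\eqref{eq:linear} is the original system after one block triangular change of coordinates.
\end{rem}

\begin{rem}
As observed in~\cite{shu}, one obtains $c<1$ by taking $\gamma<\mu^2\smin^2/(L\smax^3)$ and then $\varepsilon_2$ small. When $c<1$, the upper bound on $\varepsilon_2$ in~\eqref{eq:steps} follows from the other hypotheses, since $c_1<1$ forces $\varepsilon_2\smax^2/\mu<\mu\varepsilon_1\le1$.
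\end{rem}

\subsection{Comparison with the Original Proof}
The inequalities~\eqref{eq:scalar} are Propositions~3 and~2 of~\cite{shu}, and both proofs end with their weighted sum. The simplification lies in how they are reached. Three parts of the earlier argument drop out.
\begin{enumerate}
\item \textbf{Conjugate duality:} The original proof imports the theorem that $f^\star$ is $1/L$-strongly convex with $1/\mu$-Lipschitz gradient~\cite{kakade}, and then proves the corresponding two properties of the dual objective. Here we only invert the positive definite matrix $H_2$.
\item \textbf{Convergence theory of gradient descent:} The original proof derives a contraction theorem~\cite[Theorem~4]{shu} from an estimate based on co-coercivity~\cite{nesterov}, and applies it to two auxiliary minimization problems. Here both contraction factors are read from eigenvalues.
\item \textbf{Comparison of iterations:} The original proof introduces a ghost dual iterate, bounds its distance from the true iterate, and separately bounds the dual increment. Here all coupling terms appear in the identity~\eqref{eq:linear}.
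\end{enumerate}
The proof of Lemma~\ref{lem:mean} uses none of these results.

\section{Example Revisited}\label{se:example}
For the loop~\eqref{eq:example}, we have $(x^*,\lambda^*)=(0,0)$, $u_k=x_k+\sigma\lambda_k/\mu$ and $v_k=\lambda_k$. The recursion~\eqref{eq:linear} becomes
\begin{align*}
\begin{bmatrix}u_{k+1}\\ v_{k+1}\end{bmatrix}
=\begin{bmatrix}1-\mu\varepsilon_1+\varepsilon_2\sigma^2/\mu&\;-\varepsilon_2\sigma^3/\mu^2\\ \varepsilon_2\sigma&\;1-\varepsilon_2\sigma^2/\mu\end{bmatrix}
\begin{bmatrix}u_k\\ v_k\end{bmatrix}.
\end{align*}
The conditions~\eqref{eq:steps} read $\mu\varepsilon_1\le1$ and $\varepsilon_2\sigma^2/\mu\le1$, so both diagonal entries are nonnegative. Starting from $(u_0,v_0)=(1,0)$ gives $V_1=c_1V_0$, and starting from $(u_0,v_0)=(0,1)$ gives $V_1=c_2V_0$. Hence $c_1$ and $c_2$ are the two weighted absolute column sums of this matrix, and $c$ is the smallest factor for which~\eqref{eq:main} holds for this system. This sharpness concerns one step of the given potential. The asymptotic rate may be better.

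\section{Conclusion and Future Work}\label{se:conclusion}
For a smooth, strongly convex objective with linear equality constraints of full row rank, each step of the PDG dynamics satisfies a linear error recursion built from three matrices with eigenvalues in $[\mu,L]$. Taking norms in this recursion proves the convergence theorem of~\cite{shu} with its original step size range and constants.

The proof discards the signs of the coupling terms in~\eqref{eq:linear}. It would be interesting to see whether keeping them, with a different potential, gives a better rate over the same step size range by an equally short argument.

\appendix[The Moving Equilibrium and the Saddle Point]
For completeness, we verify the standard facts quoted in the problem setup, under Assumption~\ref{ass:main}.

\emph{The moving equilibrium.} For $p\in\R^n$, the function $f(x)-\langle p,x\rangle$ grows at least quadratically, so it has a minimizer $y(p)$, and $\nabla f(y(p))=p$. By~\eqref{eq:mono}, this equation has no other solution, and $\|y(q)-y(p)\|\le\|q-p\|/\mu$. The definition $f^\star(p)=\sup_x\{\langle p,x\rangle-f(x)\}$ gives
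\begin{align*}
\langle y(p),q-p\rangle\le f^\star(q)-f^\star(p)\le\langle y(q),q-p\rangle .
\end{align*}
The outer terms differ by at most $\|q-p\|^2/\mu$, so $\nabla f^\star(p)=y(p)$. Thus $y_k=\nabla f^\star(-B^T\lambda_k)$, and $V_k$ is exactly the potential of~\cite{shu}.

\emph{The saddle point.} Since $\mathcal{L}$ is convex in $x$ and affine in $\lambda$, its saddle points are the solutions of~\eqref{eq:KKT}. The function $f$ attains its minimum on the nonempty closed set $\{x:Bx=b\}$. Its gradient there is orthogonal to $\ker B$ and hence lies in the range of $B^T$, so a solution exists. For two solutions $(x,\lambda)$ and $(x',\lambda')$,
\begin{align*}
\langle\nabla f(x)-\nabla f(x'),x-x'\rangle=-\langle\lambda-\lambda',B(x-x')\rangle=0 .
\end{align*}
Then $x=x'$ by~\eqref{eq:mono}, and $\lambda=\lambda'$ because $B^T$ is injective.

\end{spacing}
\end{document}
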